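# Finding multiple minima in few parallel rounds by following convex funnels

Claude

*Autonomous unpublished manuscript*

**Abstract** Multistart methods wait for a uniform sample to land in the basin of each minimum, and the wait can be exponential in the dimension $n$. We give a parallel algorithm that needs no continuity of the objective and, with high probability, locates every minimum that has a *funnel*. A funnel is a chain of overlapping convex sets with halving volumes, each filling at least a fraction $1/W$ of a sublevel set that contains it. The sets have aspect ratio at most $\kappa$ and belong to a known family of VC dimension $d$, such as the ellipsoids. Narrowing the search to a fraction $\tau$ of the domain takes $O(n^2\kappa^2\log(2/\tau))$ rounds of $\tilde O(n^2\kappa^2dW)$ evaluations. Given a descent solver and at most $m$ local minima, sublevel sets can be replaced by their connected components, and a round then consists of $\tilde O(n^2\kappa^2dmW)$ local runs. These bounds do not count the computation between rounds. For Lipschitz objectives with a known constant and target value, a second algorithm finds interior minima asynchronously and with inexpensive steps. We prove that linear dependence on $W$ is unavoidable in the worst case, and that deterministic methods can need exponentially many evaluations on Lipschitz problems with $W\le3$.

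**Keywords** Multiple minima · Concurrent function evaluations · Derivative-free optimization · Oracle complexity · Isoperimetry

**Mathematics Subject Classification** 90C26 · 90C56 · 90C60 · 68W10

## 1 Introduction

We study the number of evaluations, and the number of rounds of concurrent evaluations, needed to locate the minima of

$$
\underset{x\in\mathcal D}{\text{minimize}}\ f(x), \tag{1}
$$

where $\mathcal D\subset\mathbb R^n$ is compact and has positive volume, and only values of $f$ are available.

Larson and Wild [14] point out a tension in this problem. Random sampling can use any number of workers but makes slow progress, whereas local methods progress quickly but are largely sequential. Their multistart solver APOSMM combines the two. In their experiments it scales well, and the minima it misses appear to be those whose basins were never sampled. Their theory is asymptotic. It leaves open whether a method can keep the scaling of random sampling without paying the reciprocal of the basin volume.

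We show that it can, for minima that have funnels (Definition 1). The cost is governed by a ratio $W$, which compares the volume of a sublevel set with that of a convex set inside it. The rest of the sublevel set may be arbitrary. Our results are as follows.

- Algorithm 1 follows all funnels at once, without knowing where they are (Theorem 1). The number of rounds is polynomial in the dimension and the aspect ratio, logarithmic in the target volume, and independent of $W$. The number of evaluations per round is nearly linear in $W$ and in the VC dimension of the family of convex sets.
- With a descent solver and at most $m$ minima, only one connected component of each sublevel set matters, at the price of a factor $m$ (Corollary 1). This covers nonglobal minima at any accuracy.
- For Lipschitz $f$ with a known constant and target value, Algorithm 2 attains a bound linear in the corresponding ratio. It uses elementary steps and no synchronization (Theorem 2).
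- Linear dependence on $W$ is necessary in the worst case, and so is randomization (Theorems 3 and 4).

Two observations lead to Algorithm 1. First, blurring a sampling density increases its coverage of every partly covered convex set, but may double its total mass. Second, one batch of evaluations gives enough information to remove the excess mass while barely changing the coverage of any set that could belong to a funnel. The gains therefore accumulate, and the doublings do not.

We write $\mathcal B(x,r)$ for the closed Euclidean ball and $\omega(r)$ for its volume. The *aspect ratio* of a convex set is its diameter divided by its inradius. Sets and functions are Borel measurable, $*$ denotes convolution, and $\tilde O$ hides logarithmic factors. Let $\varphi_h$ be the uniform probability density on $\mathcal B(0,h)$. Two balls of radius $h$ whose centers are $t\le 2h$ apart share a ball of radius $h-t/2$. Hence, if $0\le u\le1$ and $w=\varphi_h*u$, then

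$$
|w(y)-w(z)|\le \frac{n\|y-z\|}{2h}. \tag{2}
$$

## 2 Background

Multilevel single linkage [19], APOSMM [14], and the extension to stochastic objectives in [12] select starting points from a uniform sample. They save local runs, but the sample must still reach each basin. Safey El Din, Scholten, and Trélat [20] compute all local minimizers of a Morse function under quantitative regularity assumptions.

For Lipschitz objectives, the bounds in [2,17,18] adapt to the size of the near-optimal sets. Bachoc, Cesari, and Gerchinovitz [2] characterize certified optimization by an integral closely related to our volume ratio. Their constants are exponential in $n$. In that setting, Zhao [26] bounds the gain from randomization by a factor that is also exponential in $n$.

Pure adaptive search needs a number of iterations linear in $n$, but it presupposes uniform samples from sublevel sets [24]. Random walks supply suitable samples under convexity [13,16], or under isoperimetry and a volume growth condition [22]. Population methods address multiple modes [1,5,21]. Their analyses typically assume good mixing within every component, as in [5,15]. We make no such assumption.

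The closest methods to Algorithm 1 alternate sampling with classification [11,23]. Their guarantees require that the sublevel sets be learned accurately. Ours need only contain a simple set. To our knowledge, a bound combining nearly linear work in $W$, polynomial dependence on $n$, and polynomially many rounds was not previously available, even for Lipschitz objectives.

## 3 Algorithmic details and theory

The spreading step below rests on the conductance argument for random walks in convex bodies [7,16]. The pruning step is related to the linear program that Zhang and Chaudhuri [25] use in active learning to control the error of all surviving hypotheses.

### 3.1 Algorithmic description

A *query* at $y\in\mathcal D$ returns $f(y)$ and a label $\ell(y)$. Two cases are of interest. In the first, $\ell$ is constant and a query is one function evaluation. In the second, $\ell(y)$ is the minimum that a local solver reaches from $y$. Define

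$$
V(y)=\operatorname{vol}\{z\in\mathcal D:\ \ell(z)=\ell(y),\ f(z)\le f(y)\}.
$$

Let $v_k=2^{-k}\operatorname{vol}(\mathcal D)$, and define $r_k$ by $\omega(r_k)=v_k$. Thus $r_k$ is the volume-normalized tolerance $\rho_n(2^{-k})$ of [14]. Let $\mathfrak C$ be a family of convex subsets of $\mathcal D$, and let $W,\kappa\ge1$.

**Definition 1** A *funnel* is a sequence $\mathcal C_1,\dots,\mathcal C_K\in\mathfrak C$ such that, with $\mathcal C_0=\mathcal D$ and for $1\le k\le K$,

- (F1) $v_k\le\operatorname{vol}(\mathcal C_k\cap\mathcal C_{k-1})$ and $\operatorname{vol}(\mathcal C_k)\le2v_k$;
- (F2) $\mathcal C_k$ has aspect ratio at most $\kappa$; and
- (F3) $V(y)\le Wv_k$ for all $y\in\mathcal C_k$.

The sets need not be nested, and their shapes may change with $k$. Condition (F3) holds whenever $\mathcal C_k$ lies in a sublevel set of volume at most $Wv_k$.

The algorithm is given $\mathfrak C$, $W$, $\kappa$, $K$, a failure probability $\delta\in(0,1)$, and the bounds $m$ and $d$ of Assumptions 1 and 2 below. It sets

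$$
\gamma=\frac{2^{-18}}{n^2\kappa^2},\qquad T=K\Big\lceil\frac2\gamma\Big\rceil,\qquad \eta=\frac{\gamma}{64mW},\qquad
N=\Big\lceil\frac8\eta\Big(d\log_2\frac{13}\eta+\log_2\frac{6T}\delta\Big)\Big\rceil. \tag{3}
$$

Its state is a function $u:\mathcal D\to(0,1]$, extended by zero outside $\mathcal D$. Let $\mathfrak U$ be the set of such functions that take rational values and are constant on the cells of some dyadic grid. This set is countable and $L^1$-dense among functions from $\mathcal D$ to $[0,1]$. Fix an enumeration of it.

**Algorithm 1** (Parallel funnel search) Set $u=1$ on $\mathcal D$. For $k=1,\dots,K$, let $h=r_k/(32n\kappa)$ and perform the following round $\lceil2/\gamma\rceil$ times.

1. *Spread.* On $\mathcal D$, set $u^+=u+(1-u)(\varphi_h*\varphi_h*u)$. Let $p=\int u^+$ and $q=Wv_k/p$.
2. *Evaluate.* Draw $N$ independent points with density $u^+/p$ and query them concurrently.
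3. *Select.* For each label, keep the $\lfloor2qN\rfloor$ points with lowest values, or all points if there are fewer. Break ties at random. Reject the other points.
4. *Prune.* Replace $u$ by the first $u'\in\mathfrak U$ that satisfies

$$
\int u'\le4mWv_k,\qquad \int_{\mathcal C}u'\ge\int_{\mathcal C}u^+-\frac{\gamma v_k}2\quad\text{for all }\mathcal C\in\mathfrak C\text{ with no rejected point}. \tag{4}
$$

Stop if no such $u'$ exists. Only points rejected in the current round enter (4).

The constraints (4) are linear in $u'$ and require no queries. As is usual in oracle complexity, we do not charge for solving them, and we claim no efficient way to do so.

### 3.2 Convergence result

We need two assumptions.

**Assumption 1** The functions $f$ and $\ell$ are measurable, and $\ell$ takes at most $m$ values.

**Assumption 2** The family $\mathfrak C$ has VC dimension at most $d$, where $d\ge1$. It has a countable subfamily whose indicator functions have every $\mathbf 1_{\mathcal C}$, $\mathcal C\in\mathfrak C$, as a pointwise sequential limit.

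The last condition only ensures measurability. By dominated convergence, (4) and the property in Fact 2 below can be checked on the countable subfamily.

We use two published results.

**Fact 1** ([7,16]) Suppose a convex body of diameter at most $\Delta$ is partitioned into $\mathcal A_0,\mathcal A_1,\mathcal M$, with $\operatorname{dist}(\mathcal A_0,\mathcal A_1)\ge s$. Then $\operatorname{vol}(\mathcal M)\ge(s/\Delta)\min_i\operatorname{vol}(\mathcal A_i)$.

**Fact 2** ([3]) Consider a countable family of events with VC dimension at most $d$. Draw at least $\max\{\frac4\eta\log_2\frac2{\delta'},\frac{8d}\eta\log_2\frac{13}\eta\}$ independent samples. With probability at least $1-\delta'$, every event in the family with probability greater than $\eta$ contains a sample.

We first show that spreading makes progress in every partly covered convex set.

**Lemma 1** *Let $\mathcal C\subset\mathcal D$ be convex, with aspect ratio at most $\kappa$ and volume in $[v_k,2v_k]$. If the mean of $u$ over $\mathcal C$ lies in $[1/8,7/8]$, then Step 1 at level $k$ gives $\int_{\mathcal C}(u^+-u)\ge\gamma\operatorname{vol}(\mathcal C)$.*

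*Proof* We may take $\mathcal C$ closed. Its diameter is at least $r_k$ and its inradius is at most $2r_k$. It therefore contains a ball of radius $\rho=r_k/\kappa=32nh$ and has diameter at most $\Delta=2\kappa r_k$.

Let $\mathcal C'=\{y:\mathcal B(y,h)\subset\mathcal C\}$ and $\mathcal C''=\{y:\mathcal B(y,2h)\subset\mathcal C\}$. Both are convex. Shrinking $\mathcal C$ by the factor $1-2h/\rho$ about the center of the inscribed ball gives a subset of $\mathcal C''$. Thus $\operatorname{vol}(\mathcal C'')\ge\frac{15}{16}\operatorname{vol}(\mathcal C)$.

Put $w=\varphi_h*u$. On $\mathcal C'$ we have $\varphi_h*(\mathbf 1_{\mathcal C}(1-u))=1-w$. Since $\varphi_h$ is symmetric,

$$
\int_{\mathcal C}(u^+-u)=\int w\cdot\big[\varphi_h*(\mathbf 1_{\mathcal C}(1-u))\big]\ge\int_{\mathcal C'}w(1-w). \tag{5}
$$

Moreover, $\varphi_h*\mathbf 1_{\mathcal C'}=1$ on $\mathcal C''$, so $\int_{\mathcal C'}w\ge\int_{\mathcal C''}u\ge\operatorname{vol}(\mathcal C)/16$. In the same way, $\int_{\mathcal C'}(1-w)\ge\operatorname{vol}(\mathcal C)/16$.

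Partition $\mathcal C'$ into $\mathcal A_0=\{w\le1/32\}$, $\mathcal A_1=\{w\ge31/32\}$, and a remainder $\mathcal M$. The last two bounds give

$$
\operatorname{vol}(\mathcal A_i)+\operatorname{vol}(\mathcal M)\ge\operatorname{vol}(\mathcal C)/32,\qquad i=0,1.
$$

By (2), $\mathcal A_0$ and $\mathcal A_1$ are at least $h/n$ apart. With $\sigma=h/(n\Delta)\le1$, Fact 1 yields $\operatorname{vol}(\mathcal M)\ge\sigma(\operatorname{vol}(\mathcal C)/32-\operatorname{vol}(\mathcal M))$. Hence $\operatorname{vol}(\mathcal M)\ge\sigma\operatorname{vol}(\mathcal C)/64$. On $\mathcal M$ we have $w(1-w)\ge1/64$. The result follows from (5), because $\sigma/4096=\gamma$. □

The next lemma shows that the added mass can be removed.

**Lemma 2** *Let Assumptions 1 and 2 hold, and suppose a round at level $k$ begins with $\int u\le8mWv_k$. Conditionally on the past, the following hold together with probability at least $1-\delta/T$.*

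- *(a) Every sampled $y$ with $V(y)\le Wv_k$ is kept.*
- *(b) Some $u'\in\mathfrak U$ satisfies (4).*
- *(c) Every $\mathcal C\in\mathfrak C$ with $\int_{\mathcal C}u^+\ge v_k/8$ contains a sampled point.*

*Proof* We have $u\le u^+\le1$ and $p\le2\int u\le16mWv_k$. Thus $q\ge1/(16m)$ and $p\eta\le\gamma v_k/4$.

Break ties by giving each sample an independent uniform mark $\xi\in[0,1]$ and ordering the pairs $(f(y),\xi)$ lexicographically. For a marked sample $(Y,\Xi)$, define

$$
R(y,\xi)=\Pr\big[\ell(Y)=\ell(y),\ (f(Y),\Xi)\le(f(y),\xi)\big].
$$

The pairs have no atoms. Therefore, for each label $i$ and each $s\ge0$,

$$
\Pr[\ell(Y)=i,\ R(Y,\Xi)\le s]=\min\{s,\Pr[\ell(Y)=i]\}. \tag{6}
$$

Consider three events.

- (E1) For each label $i$, at most $2qN$ samples have label $i$ and $R\le q$. If $\Pr[\ell(Y)=i]>3q$, then at least $2qN$ samples have label $i$ and $R\le3q$.
- (E2) Every $\mathcal C\in\mathfrak C$ with $\Pr[Y\in\mathcal C,\ R>3q]>\eta$ contains a sample with $R>3q$.
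- (E3) Every $\mathcal C\in\mathfrak C$ with $\Pr[Y\in\mathcal C]>\eta$ contains a sample.

By (6) and Chernoff's bounds, (E1) fails with probability at most $2me^{-qN/6}\le2me^{-N/(96m)}$. This is at most $\delta/(3T)$ by (3). Intersecting a family with a fixed set does not increase its VC dimension. By Fact 2, each of (E2) and (E3) therefore fails with probability at most $\delta/(3T)$. Suppose all three events hold.

By (E1), samples with $R\le q$ are kept and samples with $R>3q$ are rejected. Since $u^+\le1$, we have $R(y,\xi)\le V(y)/p$. This proves (a).

For (b), consider the function

$$
u^*(y)=u^+(y)\Pr[R(y,\Xi)\le3q].
$$

The algorithm does not know $u^*$, which serves only to show feasibility. By (6), $\int u^*\le3mqp=3mWv_k$. If $\mathcal C\in\mathfrak C$ has no rejected point, then (E2) gives

$$
\int_{\mathcal C}(u^+-u^*)=p\Pr[Y\in\mathcal C,\ R>3q]\le p\eta\le\gamma v_k/4.
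$$

Any $u'\in\mathfrak U$ within $\gamma v_k/4$ of $u^*$ in $L^1$ now satisfies (4).

Finally, (c) follows from (E3), since $v_k/(8p)\ge1/(128mW)>\eta$. □

We can now prove the main result.

**Theorem 1** *Let Assumptions 1 and 2 hold. Algorithm 1 performs at most $T=O(n^2\kappa^2K)$ rounds, each consisting of*

$$
N=O\Big(n^2\kappa^2\,mW\,\big[d\log(2n\kappa mW)+\log(K/\delta)\big]\Big)
$$

*concurrent queries. With probability at least $1-\delta$, simultaneously for all funnels and all $1\le k\le K$, it queries and keeps a point of $\mathcal C_k$ at level $k$.*

*Proof* The counts follow from (3). Initially $\int u=2v_1$, and a completed round at level $k$ leaves $\int u\le4mWv_k=8mWv_{k+1}$. Lemma 2 thus applies to each round in turn, and its conclusions hold in all rounds with probability at least $1-\delta$. This event does not refer to any funnel. Assume it occurs, and fix a funnel.

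Let $\alpha$ denote the current mean of $u$ over $\mathcal C_k$ during level $k$. We show by induction that $\alpha\ge1/8$ throughout level $k$ and that $\alpha\ge13/16$ at its end. The latter bound holds for $\mathcal C_0$ at the start, since $u=1$.

At the beginning of level $k$, (F1) and the induction hypothesis give

$$
\int_{\mathcal C_k}u\ge\operatorname{vol}(\mathcal C_k\cap\mathcal C_{k-1})-\int_{\mathcal C_{k-1}}(1-u)\ge v_k-\tfrac3{16}\cdot4v_k=\frac{v_k}4\ge\frac{\operatorname{vol}(\mathcal C_k)}8 .
$$

By (F3) and Lemma 2(a), no point of $\mathcal C_k$ is rejected at this level. By (4), pruning then lowers $\alpha$ by at most $\gamma/2$. Spreading never lowers $\alpha$, and by Lemma 1 it raises $\alpha$ by at least $\gamma$ when $\alpha\in[1/8,7/8]$. Consequently $\alpha$ exceeds $7/8$ within $\lceil2/\gamma\rceil$ rounds. Afterward it stays at least $7/8-\gamma/2\ge13/16$. This completes the induction.

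In every round of level $k$ we have $\int_{\mathcal C_k}u^+\ge v_k/8$. Parts (c) and (a) of Lemma 2 provide a kept point in $\mathcal C_k$. □

If each query takes at most one time unit, then $c$ workers spend at most $T\lceil N/c\rceil$ time units on queries. This bound scales linearly up to $c=N$. The queried points depend neither on $c$ nor on the order in which workers finish. Overestimating $m$, $W$, or $\kappa$ preserves the guarantee.

### 3.3 Global and nonglobal minima

Suppose now that $\mathcal D$ is convex, with diameter $\Delta_{\mathcal D}$ and aspect ratio $\kappa_{\mathcal D}$. Fix $\chi\ge1$ and $0<\epsilon<\Delta_{\mathcal D}$, and set $K=\lceil n\log_2(\sqrt\chi\,\Delta_{\mathcal D}/\epsilon)\rceil$. A *quadratic majorant centered at* $x\in\mathcal D$ is a function

$$
g(y)=b+(y-x)^\top H(y-x)
$$

with $g\ge f$ on $\mathcal D$, where $H$ is positive definite with condition number at most $\chi$. For $1\le k\le K$, define $t_k$ by $\operatorname{vol}\{y\in\mathcal D:g(y)\le t_k\}=v_k$. The algorithm is not given $x$, $b$, or $H$.

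**Corollary 1** *In each case below, Algorithm 1 can be run with $O(n^2\chi\kappa_{\mathcal D}^2K)$ rounds of $\tilde O(n^4\chi\kappa_{\mathcal D}^2mW)$ queries. With probability at least $1-\delta$, it queries a point within $\epsilon$ of every $x$ that is the center of a quadratic majorant with the stated property.*

- *(a) The function $f$ is measurable, $m=1$, and a query is one evaluation. The property is that $\operatorname{vol}\{f\le t_k\}\le Wv_k$ for all $k$.*
- *(b) The function $f$ is continuous, and a query is a run of a local solver. The output $\ell(y)$ is a measurable function of $y$, is one of at most $m$ minima, and lies in the same component of $\{f\le f(y)\}$ as $y$. The property is that the component of $\{f\le t_k\}$ containing $x$ has volume at most $Wv_k$ for all $k$.*

*Proof* Let $\mathfrak C$ consist of the sets $\{y\in\mathcal D:Q(y)\le0\}$, where $Q$ is a strictly convex quadratic. Its VC dimension is at most the dimension $(n+1)(n+2)/2$ of the space of quadratics [6]. Approximating $Q$ from below on $\mathcal D$ by rational quadratics verifies the rest of Assumption 2.

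Put $\mathcal C_k=\{y\in\mathcal D:g(y)\le t_k\}$. These sets satisfy (F1). The ellipsoid $\{g\le t_k\}$ lies between $\mathcal B(x,a)$ and $\mathcal B(x,\sqrt\chi\,a)$ for some $0<a<\Delta_{\mathcal D}$. Hence

$$
x+(a/\Delta_{\mathcal D})(\mathcal D-x)\subset\mathcal C_k\subset\mathcal B(x,\sqrt\chi\,a).
$$

This gives (F2) with $\kappa=2\sqrt\chi\,\kappa_{\mathcal D}$. Comparing volumes gives $a\le2^{-k/n}\Delta_{\mathcal D}$, so $\mathcal C_K\subset\mathcal B(x,\epsilon)$.

In case (a), (F3) follows from $f\le g$. In case (b), let $y\in\mathcal C_k$, and suppose $\ell(z)=\ell(y)$ and $f(z)\le f(y)$. Within $\{f\le t_k\}$, the points $z$ and $y$ lie in the component of their common minimum. This component contains the convex set $\mathcal C_k$, and hence $x$. Thus (F3) again holds, and Theorem 1 applies. □

The component condition on the solver in (b) follows from the strict descent assumption of [14,19]. As in [19], we treat runs as completed and assume that equal outputs can be recognized. If all runs started in $\mathcal B(x,\epsilon)$ end at $x$, then $x$ itself is identified.

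The two cases separate global optimization from the search for multiple minima. Let $f$ be twice continuously differentiable, and let $x$ be an interior minimum with positive definite Hessian. For large $L$, the function $f(x)+L\|y-x\|^2$ is a majorant. As $t\downarrow f(x)$, the component of $\{f\le t\}$ containing $x$ has radius $O(\sqrt{t-f(x)})$. The ratio in (b) therefore stays bounded as $\epsilon\to0$. The ratio in (a) diverges if $x$ is not a global minimum.

For an example, take $\mathcal D=\mathcal B(0,2n)$ and $f(y)=\min_{i\le j}(y-x_i)^\top H(y-x_i)$, with $\|x_i\|\le1$. Every ellipsoid $\mathcal E$ centered at the origin satisfies

$$
(1-\tfrac1{2n})(\mathcal E\cap\mathcal D)\subset\mathcal E\cap(\mathcal D-x_i)\subset(1+\tfrac1{2n})(\mathcal E\cap\mathcal D).
$$

Case (a) thus covers all $j$ minima with $W=3j$. If $H=I$ and the centers are $0,\pm e_1,\dots,\pm e_n$, the gradient-flow basin of the origin is a unit cube. A uniform start reaches it with probability at most $(4\sqrt n)^{-n}$, whereas Algorithm 1 needs polynomially many evaluations. The same conclusion holds after any measurable lowering of $f$ that enlarges the sublevel volumes by at most a polynomial factor.

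## 4 An asynchronous algorithm for Lipschitz objectives

For Lipschitz objectives we can dispense with pruning and with rounds. The algorithm in this section is a splitting scheme in the tradition of [1,5,21], and its variance decomposition is standard [4]. The new ingredient is Lemma 4, which takes the place of a mixing assumption.

**Assumption 3** The function $f$ is $L$-Lipschitz on $\mathcal D$ for a known $L>0$, the domain contains a ball of radius $\mu$, and $0<\epsilon<\mu$.

Given a target value $\theta$, define

$$
W_L=\sup_{r\ge\epsilon}\frac{\operatorname{vol}\{y\in\mathcal D:f(y)\le\theta+Lr\}}{\omega(\min\{r,\mu\})}. \tag{7}
$$

Letting $r\to\infty$ shows that $W_L\ge\operatorname{vol}(\mathcal D)/\omega(\mu)\ge1$.

### 4.1 Branching walks

In this section, set $K=\lceil n\log_2(\mu/\epsilon)\rceil$, $s_k=2^{-k/n}\mu$, $\Lambda=96K$, and $J=(96nK^2)^2$. Define

$$
\mathcal S_k=\{y:\ \mathcal B(y,\mu-s_k)\subset\mathcal D,\ f(y)\le\theta+Ls_k\}.
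$$

These sets are compact, and Assumption 3 gives

$$
\mathcal S_{k+1}+\mathcal B(0,s_k-s_{k+1})\subset\mathcal S_k. \tag{8}
$$

**Algorithm 2** (Asynchronous branching search)

1. Draw $\lceil\Lambda\operatorname{vol}(\mathcal D)/\omega(\mu)\rceil$ independent uniform points of $\mathcal D$. Those in $\mathcal S_0$ form the multiset $G_0$.
2. When a point joins $G_k$ with $k<K$, start two independent walks from it. The length of each walk is geometric on $\{0,1,\dots\}$ with mean $J$.
3. At each step, propose a uniform point within distance $s_{k+1}/(nK)$ of the current point. Move there if it lies in $\mathcal S_k$.
4. Add the endpoint of the walk to $G_{k+1}$ if it lies in $\mathcal S_{k+1}$.

On a box, each step needs at most one evaluation and $O(n)$ other operations. Walks never communicate. If each has its own random stream, the evaluated points do not depend on evaluation times or on the number of workers.

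### 4.2 Analysis

Fix $k<K$. Write $\mathcal A=\mathcal S_{k+1}$, $\mathcal S=\mathcal S_k$, $h=s_{k+1}/(nK)$, $\beta=e^{1/K}/2$, and $\Gamma=12nK$. For $\mathcal E\subset\mathcal S$, let

$$
Q(\mathcal E)=\int_{\mathcal E}\int_{\mathcal S\setminus\mathcal E}\varphi_h(y-z)\,dz\,dy .
$$

The first lemma says that a small set with little boundary has at most about half its volume in the next level.

**Lemma 3** *If $\mathcal E\subset\mathcal S$ and $\operatorname{vol}(\mathcal E)\le\omega(s_k)$, then $\operatorname{vol}(\mathcal E\cap\mathcal A)\le\beta\operatorname{vol}(\mathcal E)+\Gamma Q(\mathcal E)$.*

*Proof* Let $b=s_k-s_{k+1}$. Then $b\le s_{k+1}/n=Kh$, and

$$
\big(1-(b-h)/s_k\big)^n=\big((s_{k+1}+h)/s_k\big)^n\le\beta. \tag{9}
$$

If $b\le h$, then $\beta\ge1$ and the claim is immediate. Otherwise, put $\sigma=(b-h)/(nK)\le h/n$ and $\mathcal A_i=\mathcal A+\mathcal B(0,i\sigma)$. Let $\mathcal A^*=\mathcal A_{nK}$. By (8), every ball of radius $h$ centered in $\mathcal A^*$ lies in $\mathcal S$.

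Write $Q=Q(\mathcal E)$ and $w=\varphi_h*\mathbf 1_{\mathcal E}$, and set

$$
\mathcal F=\{y\in\mathcal E\cap\mathcal A^*:w(y)\ge3/4\},\qquad
\mathcal Y=\{y\in\mathcal A^*\setminus\mathcal F:w(y)\ge1/4\}.
$$

Both $\int_{\mathcal E\cap\mathcal A^*}(1-w)$ and $\int_{\mathcal A^*\setminus\mathcal E}w$ are at most $Q$. Hence $\operatorname{vol}((\mathcal E\cap\mathcal A^*)\setminus\mathcal F)\le4Q$ and $\operatorname{vol}(\mathcal Y)\le8Q$. By (2), for $i<nK$,

$$
(\mathcal F\cap\mathcal A_i)+\mathcal B(0,\sigma)\subset(\mathcal F\cap\mathcal A_{i+1})\cup\mathcal Y .
$$

Define $\Phi_t(v)=(v^{1/n}-\omega(t)^{1/n})_+^n$. These maps are nondecreasing and 1-Lipschitz, and $\Phi_t\circ\Phi_{t'}=\Phi_{t+t'}$. The Brunn–Minkowski inequality [9] states that $\operatorname{vol}^{1/n}$ is superadditive under Minkowski addition of nonempty compact sets. Applying it to compact subsets of $\mathcal F\cap\mathcal A_i$ gives

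$$
\operatorname{vol}(\mathcal F\cap\mathcal A_i)\le\Phi_\sigma\big(\operatorname{vol}(\mathcal F\cap\mathcal A_{i+1})\big)+8Q.
$$

Iterating, we obtain $\operatorname{vol}(\mathcal E\cap\mathcal A)\le\Phi_{b-h}(\operatorname{vol}\mathcal E)+(8nK+4)Q$. Finally, (9) implies $\Phi_{b-h}(v)\le\beta v$ for $v\le\omega(s_k)$. □

Let $P_k$ be the transition operator of one step in $\mathcal S_k$, and let $\bar P_k$ be that of a whole walk. Both are symmetric Markov operators, so they preserve integrals and upper bounds. The geometric length gives $(I+J(I-P_k))\bar P_k=I$.

**Lemma 4** *Let $a_0$ vanish outside $\mathcal A$, with $0\le a_0\le M$, $\int a_0\le1$, and $M\ge1/\omega(s_{k+1})$. Then $\int_{\mathcal S}(\bar P_ka_0-\beta M)_+\le\Gamma/\sqrt J$.*

*Proof* Let $a=\bar P_ka_0$, $\psi=(a-\beta M)_+$, and $v=\operatorname{vol}\{\psi>0\}$. Then $v\le1/(\beta M)\le\omega(s_k)$. Put

$$
E=\int_{\mathcal S}\int_{\mathcal S}\varphi_h(y-z)\,(\psi(y)-\psi(z))_+^2\,dz\,dy .
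$$

Since $\psi$ is a nondecreasing 1-Lipschitz function of $a$, we have $\int\psi\,(a-P_ka)\ge E$. From $a_0=a+J(a-P_ka)$ it follows that

$$
\int\psi a_0\ge\int\psi^2+\beta M\int\psi+JE.
$$

For an upper bound, apply Lemma 3 to $\{\psi>t\}$ and integrate over $t>0$. With the Cauchy–Schwarz inequality, this gives

$$
\int\psi a_0\le M\int_{\mathcal A}\psi\le\beta M\int\psi+M\Gamma\iint\varphi_h(y-z)(\psi(y)-\psi(z))_+\le\beta M\int\psi+M\Gamma\sqrt{vE}.
$$

Thus $\int\psi^2\le M\Gamma\sqrt{vE}-JE\le M^2\Gamma^2v/(4J)$. Therefore

$$
\int\psi\le\Big(v\int\psi^2\Big)^{1/2}\le\frac{M\Gamma v}{2\sqrt J}\le\frac{\Gamma}{2\beta\sqrt J}\le\frac\Gamma{\sqrt J}. \qquad\square
$$

**Theorem 2** *Let Assumption 3 hold. For each $x$ with $f(x)\le\theta$ and $\mathcal B(x,\mu)\subset\mathcal D$, the multiset $G_K$ meets $\mathcal B(x,\epsilon)$ with probability at least $1/2$. The expected number of evaluations is $O(n^2K^6W_L)$.*

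*Suppose also that each evaluation takes at most one time unit, other work is negligible, and no worker idles while a point is waiting. Then the expected time on $c$ workers is*

$$
O\big(n^2K^6W_L/c+n^2K^5\log(2KW_L)\big).
$$

*Proof* Each walk preserves Lebesgue measure on its level. By induction, $G_k$ has constant mean density $\lambda_k=2^k\lambda_0$ on $\mathcal S_k$, with $\Lambda\le\lambda_k\omega(s_k)\le2\Lambda$. Each level $k<K$ therefore starts at most $4\Lambda W_L$ walks in expectation. The expected number of evaluations is at most $2\Lambda W_L+4KJ\Lambda W_L$.

The elapsed time is at most the number of evaluations divided by $c$, plus the length of the longest chain of dependent evaluations [10]. The longest of $j$ walks has expected length at most $(J+1)(1+\ln(1+j))$. Jensen's inequality and summation over the levels give the time bound.

For the first claim, note that $\mathcal B(x,s_K)\subset\mathcal S_K$ and $s_K\le\epsilon$. Define

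$$
M_k=\frac{e^{(K-k)/K}}{\omega(s_k)},\qquad a_K=M_K\mathbf 1_{\mathcal B(x,s_K)},\qquad a_k=\min\{\bar P_ka_{k+1},M_k\},
$$

with $a_k=0$ outside $\mathcal S_k$. Then $\int a_k\le1$ and $M_k=\beta M_{k+1}$. Let $Z_k=\lambda_k^{-1}\sum_{y\in G_k}a_k(y)$. We have

$$
\mathbb E[Z_{k+1}\mid G_0,\dots,G_k]=Z_k+X_k,\qquad X_k=\lambda_k^{-1}\sum_{y\in G_k}(\bar P_ka_{k+1}(y)-M_k)_+\ge0 .
$$

Lemma 4 gives $\mathbb EX_k\le\Gamma/\sqrt J$.

Consider the martingale differences $Z_0-\mathbb EZ_0$ and $Z_k-Z_{k-1}-X_{k-1}$. Given the earlier generations, $Z_k$ is a sum of independent terms. The $k$th difference thus has variance at most $\lambda_k^{-1}\int a_k^2\le M_k/\lambda_k\le e/\Lambda$. Since $\mathbb EZ_K=1$, the variable $Z_K-1$ equals the sum of these differences plus $\sum_k(X_k-\mathbb EX_k)$. Hence

$$
\Pr[Z_K=0]\le\mathbb E|Z_K-1|\le\sqrt{e(K+1)/\Lambda}+2K\Gamma/\sqrt J\le\tfrac14+\tfrac14. \qquad\square
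$$

Running $\lceil\log_2(j/\delta)\rceil$ independent copies therefore locates any $j$ such minima with probability at least $1-\delta$.

## 5 Lower bounds

We first show that the factor $mW$ in Theorem 1 cannot be reduced.

**Theorem 3** *Let $m$ and $W$ be powers of two, and let $K\ge\max\{1,\log_2(mW)\}$. Let $\mathcal D=[0,1]^n$ and $\kappa=4\sqrt n$. There is a finite family $\mathfrak C$ of boxes, of VC dimension at most $2n$, with the following property. For every randomized algorithm making at most $N$ queries, some problem satisfying Assumption 1 has a funnel whose last set is queried with probability at most $N/(mW)$.*

*Proof* Bisect the coordinates cyclically, so that generation $k$ partitions $\mathcal D$ into $2^k$ disjoint boxes with aspect ratio at most $4\sqrt n$. Let $\mathfrak C$ consist of generations $1,\dots,K$. Label each point by its box in generation $\log_2m$.

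Choose a nested chain $\mathcal C_0\supset\dots\supset\mathcal C_K$ uniformly at random, and let $k_0=\log_2(mW)$. Set $f=1$ outside $\mathcal C_{k_0}$ and $f(y)=-\max\{k:y\in\mathcal C_k\}$ inside it. For $k\le k_0$ we have $V\le1/m\le Wv_k$. For $k>k_0$ we have $V\le v_k$ on $\mathcal C_k$. The chain is thus a funnel.

Fix the random choices of the algorithm. Until it queries $\mathcal C_{k_0}$, it follows the sequence it would produce for $f\equiv1$. Each point of that sequence lies in $\mathcal C_{k_0}$ with probability $1/(mW)$. Averaging completes the proof. □

The linear dependence persists for Lipschitz objectives, and deterministic methods fare much worse. The second argument below is in the spirit of Elekes's lower bound for volume computation [8].

**Theorem 4** *Let $\mathcal D=\mathcal B(0,n+1)$, $\mu=n$, $L=1$, and $\theta=0$. Consider 1-Lipschitz functions with a unique global minimizer $x$, where $\|x\|\le1$ and $f(x)=0$.*

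- *(a) Let $W\ge3$ and $\epsilon\le(W-1)^{-1/n}/\sqrt n$. For every randomized algorithm making at most $N$ evaluations, there is such a function with $W_L\le W$ on which it evaluates a point of $\mathcal B(x,\epsilon)$ with probability at most $2N/(W-1)$.*
- *(b) Let $\epsilon\le1/\sqrt{2n}$. For every deterministic algorithm making $N\le2^{n/2-1}$ evaluations, there is such a function with $W_L\le3$ on which it evaluates no point of $\mathcal B(x,\epsilon)$.*

*Proof* For $0<\alpha<1$, the function $g(y)=\alpha\sqrt{\|y\|^2+1/n}$ is 1-Lipschitz. Say that $y$ *exposes* $x$ if $\|x-y\|\le g(y)$. We use the identity

$$
\|z-\lambda y\|^2=\lambda\|z-y\|^2+(1-\lambda)\|z\|^2-\lambda(1-\lambda)\|y\|^2. \tag{10}
$$

With $\lambda=1-\alpha^2$, it shows that the points of $\mathcal B(0,1)$ exposed by $y$ lie within $\alpha\sqrt{1+1/n}$ of $\lambda y$. They form less than a fraction $2\alpha^n$ of the unit ball. Also, radii $r\ge\mu$ contribute at most $(1+1/n)^n<3$ to (7).

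(a) Take $\alpha=(W-1)^{-1/n}$, draw $x$ uniformly from $\mathcal B(0,1)$, and let $f(y)=\min\{g(y),\|y-x\|\}$. Then $\{f\le r\}\subset\mathcal B(0,r/\alpha)\cup\mathcal B(x,r)$, so $W_L\le W$. Until $x$ is exposed, the algorithm sees the values of $g$. It therefore exposes $x$ with probability at most $2N\alpha^n$. Every point of $\mathcal B(x,\epsilon)$ exposes $x$, which proves (a).

(b) Take $\alpha=2^{-1/2}$, and let $y_1,\dots,y_N$ be the points evaluated on $g$. Since $2N\alpha^n\le1$, some $x\in\mathcal B(0,1)$ is exposed by none of them. Define

$$
f(y)=\min\Big\{\|y-x\|,\ \min_i\big(g(y_i)+\|y-y_i\|\big)\Big\}.
$$

This function is 1-Lipschitz and agrees with $g$ at every $y_i$. The algorithm thus evaluates the same points on $f$, and none is within $\epsilon$ of $x$.

It remains to bound $W_L$. With $t_i=\|y_i\|$, the set $\{f\le r\}$ is covered by $\mathcal B(x,r)$, $\mathcal B(0,r)$, and the sets

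$$
\mathcal Z_i=\mathcal B(y_i,r-\alpha t_i)\setminus\mathcal B(0,r).
$$

Each $\mathcal Z_i$ fits in a ball of radius $\alpha r$. This is immediate if $t_i=0$ or $t_i\ge\alpha r$. Otherwise, use (10) with $\lambda=\alpha r/t_i>1$. For $z\in\mathcal Z_i$ it gives

$$
\|z-\lambda y_i\|^2\le\lambda(r-\alpha t_i)^2-(\lambda-1)r^2+\lambda(\lambda-1)t_i^2=(1-\alpha^2)(r^2-\lambda t_i^2)\le\alpha^2r^2 .
$$

Hence $\operatorname{vol}\{f\le r\}\le(2+N\alpha^n)\,\omega(r)\le3\omega(r)$. □

For $\epsilon=1/\sqrt{2n}$, Algorithm 2 succeeds with probability at least $1/2$ on every problem in (b), using a polynomial expected number of evaluations. On this class, randomization gives an exponential advantage over all deterministic methods, including those that partition the domain.

## 6 Discussion

For minima that have funnels, the part of the cost caused by the surrounding landscape can be spread across workers. The ratio $W$ and the number of minima $m$ determine the size of a batch, but neither affects the number of rounds in Theorem 1. The volume of the target enters through its logarithm, whereas uniform sampling pays its reciprocal.

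The ratio $W$ can itself be exponential in $n$, as when a narrow well sits beside a broad one. Theorem 4(a) shows that this cost is then unavoidable in the worst case. Our lower bounds concern classes of problems, and particular objectives may be much easier. We have not optimized the polynomial factors, and we report no numerical experiments.

Two questions remain. The first is whether pruning, or a substitute for it, can be done in polynomial time for ellipsoidal funnels. The second is whether nearly linear work and polynomially many rounds are possible for arbitrary convex funnels, with no bound on the VC dimension.
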